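\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\veff}{v_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The cost of exact martingale updates for complier counterfactual distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SS} construct martingale posteriors for the counterfactual outcome distributions of compliers in an experiment with a binary instrument. Their complier predictives are martingales only up to errors of order $i^{-2}$ at step $i$, and we show that their posterior draws need not be probability distributions. A natural repair gives the outcome distribution of each response type its own martingale update. We determine what this costs. We consider rules that resample treatment and instrument by the Bayesian bootstrap, process observed and imputed data alike, and update these distributions with mean zero given the next treatment and instrument. If such a rule is root-$n$ consistent, with asymptotically non-random learning rates of order $1/i$, it obeys a local asymptotic minimax bound with an explicit variance. This variance exceeds the semiparametric bound whenever the first stage contributes to the latter. The ratio is at most $4/3$, and this constant is sharp. For finite outcomes with positive probabilities, we construct a rule that attains the bound, draws only probability distributions, and gives credible intervals with nominal asymptotic coverage. With one-sided non-compliance, the mean-zero condition can be replaced by martingale errors of order $o(i^{-2})$ in the conditional and joint counterfactual predictives.
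\end{abstract}

\section{Introduction}

In an experiment with non-compliance, the untreated subjects in the control arm are a mixture of compliers and never-takers. The counterfactual distribution of the compliers is recovered by subtracting the never-takers from this mixture \citep{IR}. The amount to subtract is estimated in a first stage, so a new observation carries information about the compliers even before its outcome is revealed.

\citet{SS} bring this problem into the martingale posterior framework of \citet{FHW}. They update the design by the Bayesian bootstrap, update the observable outcome distributions separately, and subtract at the end. The resulting complier predictive is not a martingale. They bound its one-step errors by $O(i^{-2})$ and appeal to the theory of almost conditionally identically distributed sequences \citep{BC}. Under unconfoundedness this relaxation is not needed for their default rule: the copula increment has mean zero given the new covariates, so the covariance term in the proof of their Theorem~1 vanishes. We ask whether the relaxation can also be removed in the instrumental variable setting.

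Earlier work on complier distributions has long recognised that the subtraction can give negative estimates \citep{IR}. Non-negativity is a testable restriction of the model \citep{BP,Kit}. In the martingale posterior literature, \citet{FY} show that natural-gradient updates of a whole parameter vector give the efficient posterior variance. \citet{FW} and \citet{WFF} show that other predictive rules can be miscalibrated, and the latter obtain conservative intervals by bagging. \citet{SF} examine the role of the design distribution in predictive resampling. We are not aware of a lower bound for a class of martingale updates that exceeds the usual information bound.

The problem is also related to two-step estimation, where the first stage adds a term to the variance \citep{MT}. That term can be doubled by plugging in a running first-stage estimate, as \citet{West} found in forecast evaluation. In unconstrained stochastic approximation, a suitable gain matrix recovers efficiency \citep{BMP}. The martingale constraint studied here rules out that gain.

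We first show that the limit in Theorem~2 of \citet{SS} is in general a signed measure. We then consider rules that update the outcome distribution of each response type directly, with mean zero given the next design point. Let $a+\kappa a$ be the efficient influence function of the target, where $a$ is the outcome part and the operator $\kappa$ gives the first-stage part. For root-$n$ consistent rules with asymptotically non-random learning rates of order $1/i$, the efficient variance $\|a\|^2+\|\kappa a\|^2$ must be replaced by
\[
v_*=\Big\|\tfrac12\big\{I+(I+4\kappa^*\kappa)^{1/2}\big\}a\Big\|^2 .
\]
The lower bound covers discrete and continuous outcomes. For finite outcomes with positive probabilities, a single rule attains it for all linear functionals at once, and the posterior variance of this rule equals its sampling variance. With one-sided non-compliance, the bound also shows that such rules cannot reduce the errors of their conditional and joint counterfactual predictives to $o(i^{-2})$ and remain efficient, unless $\kappa a=0$.

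\section{Preliminaries}

\subsection{Setting and notation}

An observation is $O=(C,Y)$, where $Y$ is a real outcome and the \emph{cell} $C=(X,Z)$ consists of a binary treatment and a binary instrument. Write $\pi_c$ for the cell probabilities, $F_c$ for the law of $Y$ in cell $c$, and $\bar x=1-x$. Let $G_x$ be the law of the potential outcome $Y(x)$ among compliers. Let $H_0$ and $H_1$ be the outcome laws of never-takers and always-takers. Under random assignment, exclusion and monotonicity,
\begin{equation}\label{eq:mix}
F_{x\bar x}=H_x,\qquad F_{xx}=(1-r_x)G_x+r_xH_x,\qquad
r_x=\frac{p(X=x\mid Z=\bar x)}{p(X=x\mid Z=x)}.
\end{equation}
We abbreviate this to $F=A(\pi)\theta$, with $\theta=(G_0,H_0,G_1,H_1)$. The complier and never-taker shares are $p_{CP}$ and $p_{NT}$. Let $\Pi_+$ be the set of $\pi$ with positive entries and $p_{CP}>0$. On this set the matrix $A(\pi)$ is invertible. With one-sided non-compliance we delete the cell $(1,0)$ and the law $H_1$, and put $r_1=0$.

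\begin{assumption}[Sampling]\label{as:P}
The observations are i.i.d.\ from a law $P$ satisfying \eqref{eq:mix}, with $\pi\in\Pi_+$ and each $H_x$ bounded by a constant multiple of $G_x$.
\end{assumption}

For bounded $h$ with mean zero, define the local alternative $\dd P_{n,h}=(1+h/\sqrt n)\,\dd P$. The last condition in Assumption~\ref{as:P} ensures that $P_{n,h}$ satisfies \eqref{eq:mix} for large $n$, with a vector of probability measures that we denote by $\theta^{n,h}$.

\subsection{Predictive rules}

Let $\pi_i$ be the cell frequencies among $O_{1:i}$. A subscript $i$ on $r_x$, $p_{CP}$, $p_{NT}$ or $p(z)$ means evaluation at $\pi_i$. A \emph{predictive rule} is a sequence $(F_i,\theta_i)$ of functions of $O_{1:i}$ such that $F_i=A(\pi_i)\theta_i$ whenever $\pi_i\in\Pi_+$. The components $F_{c,i}$ are probability measures, and those of $\theta_i$ are signed measures of mass one. The same functions are applied to observed and imputed data. Predictive resampling draws $C_{i+1}\sim\pi_i$, which is the Bayesian bootstrap, and then $Y_{i+1}\sim F_{C_{i+1},i}$. We write $\E_i$ for expectation over this step.

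A sequence of measures $\mu_i$ is \emph{modular} if
\[
\E_i[\mu_{i+1}\mid C_{i+1}=c]=\mu_i\qquad\text{for every cell }c.
\]
Equivalently, its update has mean zero however the next cell is drawn. This property allows the outcome and design updates to be chosen separately. We call a rule \emph{reduced-form} if $F_i$ is modular and \emph{structural} if $\theta_i$ is modular. The conditional copula rule and the Bayesian bootstrap of $(Y,X,Z)$, both used by \citet{SS}, are reduced-form rules.

\subsection{The efficient variance}

Our targets are $\theta(f)=\sum_k\int f_k\,\dd\theta^k$, where $k$ runs over the components of $\theta$ and the $f_k$ are bounded. They include complier distribution functions and, for bounded outcomes, the complier average effect. Inner products and unmarked norms of functions are those of $L^2(P)$. Let $\mathcal H$ be the subspace of functions with mean zero in each cell.

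Define $a=a_f\in\mathcal H$ by letting $a(c,\cdot)$ be $(A(\pi)^{-\top}f)_c/\pi_c$, centred under $F_c$. For every vector $\theta'$ of measures of mass one,
\begin{equation}\label{eq:a}
\theta'(f)-\theta(f)=\sum_c\pi_c\int a(c,y)\,(A(\pi)\theta')_c(\dd y).
\end{equation}
Let $\dot r_x(c)$ be the influence function of $r_x$, and for $b\in\mathcal H$ put
\[
s_x(c,y)=1\{c=(x,x)\}\frac{\dd(H_x-G_x)}{\dd F_{xx}}(y),\qquad
\kappa b=-\sum_x\ip{b}{s_x}\,\dot r_x .
\]
Here $s_x\in\mathcal H$ and $|s_x|\le\max\{1/r_x,1/(1-r_x)\}$. In the one-sided case only $x=0$ appears. Differentiating \eqref{eq:mix} along a score $\beta+\chi$, with $\beta\in\mathcal H$ and $\chi$ a function of the cell, and using \eqref{eq:a}, gives
\begin{equation}\label{eq:deriv}
\sqrt n\,\{\theta^{n,\beta+\chi}(f)-\theta(f)\}\to\ip a\beta+\ip{\kappa a}{\chi}.
\end{equation}
The efficient influence function is therefore $a+\kappa a$, with variance $\veff=\|a\|^2+\|\kappa a\|^2$.

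\section{Reduced-form updates}

For a reduced-form rule, \citet{SS} report
\[
G_{x,i}=\frac{F_{xx,i}-r_{x,i}F_{x\bar x,i}}{1-r_{x,i}} .
\]
Their Theorem~2 states that this converges to a random probability measure. The following result shows that convergence holds but non-negativity can fail. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Signed complier distributions]\label{thm:signed}
Fix data $O_{1:n}$ in which every cell occurs, and resample from step $n$.
\begin{enumerate}
\item[(a)] For any reduced-form rule, $G_{x,i}$ converges weakly almost surely to a signed measure. Unless $F_{xx,n}=F_{x\bar x,n}$, the limit has a non-zero negative part with positive probability.
\item[(b)] Suppose there are four cells. Use the conditional Gaussian copula rule with covariates $(x,z)$, a Gaussian initial density, weights $\alpha_i=(2-1/i)/(i+1)$ and any bandwidths in $(0,1)$. Almost surely, for all sufficiently large $N$, one of $G_{0,N}$ and $G_{1,N}$ has a density that is negative for all sufficiently large $|y|$.
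\end{enumerate}
\end{theorem}

Part (a) applies to the Bayesian bootstrap with a binary outcome, which meets the hypotheses of their theorem. Thus a reduced-form rule can guarantee proper draws only when it predicts the same outcomes for compliers and non-compliers. Part (b) concerns the finite-$N$ output of the algorithm, and makes no claim about the size of the negative mass.

\section{Structural updates}

Suppose a structural rule keeps the components of $\theta_i$ non-negative. They are then martingales of probability measures. They converge to probability measures without any condition on the complier share, and the posterior mean is $\theta_n$. We now bound the accuracy of such rules.

Let $\mathcal B$ be a normed space of measurable functions of $y$ that contains the constants and whose norm dominates the supremum norm. Write $\|\cdot\|_*$ for the dual norm, maximised over components. For example, functions of bounded variation give a norm equivalent to the Kolmogorov distance. Let $\mathcal T$ consist of the functions $b$ with $b(c,\cdot)\in\mathcal B$ and mean zero under $F_c$ for each $c$, normed by $\max_c\|b(c,\cdot)\|_{\mathcal B}$. Each such $b$ equals $a_f$ for an $f$ that is unique up to constants. The \emph{gain} $K_i$ maps $a_f$ to
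\[
(i+1)\{\theta_{i+1}(f)-\theta_i(f)\},
\]
viewed as a function of $O_{i+1}$ and centred within cells under $P$. So $K_i/(i+1)$ is an operator-valued learning rate. We write $\|K_i\|$ for the operator norm on $\mathcal T$ and take all such norms to be measurable.

\begin{assumption}[Root-$n$ consistency]\label{as:rate}
$\max_{n\le i\le2n}\|\theta_i-\theta\|_*=O_P(n^{-1/2})$.
\end{assumption}

\begin{assumption}[Asymptotically non-random gain]\label{as:gain}
There are non-random, uniformly bounded operators $L_i$ on $\mathcal T$ with $\max_{n\le i\le2n}\|K_i-L_i\|=o_P(1)$.
\end{assumption}

The $L_i$ may depend on $P$, and they need not converge or commute. With finite outcomes, Assumption~\ref{as:gain} follows from Assumption~\ref{as:rate} for every recursion $\theta_{i+1}=\theta_i+\phi_i(\pi_i,\theta_i,O_{i+1})/(i+1)$ in which the $\phi_i$ are uniformly bounded and equicontinuous near $(\pi,\theta)$.

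We also allow small departures from modularity. Put $\eta_i(c)=(i+1)(\E_i[\theta_{i+1}\mid C_{i+1}=c]-\theta_i)$, which vanishes for a structural rule. We require that, $P$-almost surely,
\begin{equation}\label{eq:approx}
\max_c\|\eta_i(c)\|_*\to0,\qquad \Big\|\sum_c\pi_{c,i}\eta_i(c)\Big\|_*=o(i^{-1/2}).
\end{equation}
Finally, define operators $K$ and $R$ on $\mathcal H$, and a variance $v_*$, by
\[
K=\tfrac12\{I+(I+4\kappa^*\kappa)^{1/2}\},\qquad R=K-I,\qquad v_*=\|Ka\|^2 .
\]
The operator $R$ is positive semidefinite, has range in the span of the $s_x$, and solves the Riccati equation $R^2+R=\kappa^*\kappa$.

\begin{theorem}[Lower bound for structural rules]\label{thm:lower}
Suppose Assumptions~\ref{as:P} and~\ref{as:rate} hold, and the rule is structural or satisfies \eqref{eq:approx}. Let $f$ have components in $\mathcal B$, with $\|a\|>0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:gain}, for every $q,\varepsilon>0$ there is a finite set $S$ of bounded mean-zero functions, not depending on the rule, such that
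\[
\limsup_{n\to\infty}\ \min_{h\in S}\ P_{n,h}^{\otimes n}\big(\sqrt n\,|\theta_n(f)-\theta^{n,h}(f)|\le q\big)\le2\Phi(q/\sqrt{v_*})-1+\varepsilon .
\]
In particular, if $\theta_n(f)$ is a regular estimator with limit $\mathrm N(0,v)$, then $v\ge v_*$.
\item[(b)] In place of Assumption~\ref{as:gain}, suppose only that $P(\max_{n\le i\le2n}\|K_i\|\le\bar K)\to1$ for some constant $\bar K$. If $\kappa a\ne0$, then $\theta_n(f)$ is not efficient: it is not asymptotically linear with influence function $a+\kappa a$.
\end{enumerate}
\end{theorem}

Since $\veff=\ip a{(K^2-K+I)a}$, we have
\begin{equation}\label{eq:43}
v_*-\veff=\ip a{Ra},\qquad 4\veff-3v_*=\|(K-2I)a\|^2 .
\end{equation}
Hence $\veff\le v_*\le\frac43\veff$, and the first inequality is strict exactly when $\kappa a\ne0$. For the target $\int g\,\dd G_x$, this means $\int g\,\dd G_x\ne\int g\,\dd H_x$.

The loss arises because a structural rule learns only from discrepancies between observed and predicted outcomes. Suppose the population drifts slowly, with the outcome laws moving exactly as the running first-stage estimate leads the rule to expect. The rule then sees no discrepancy, whatever its gain, and behaves as it would under an i.i.d.\ alternative. The proof constructs such a drift that is harder to distinguish from $P$ than any i.i.d.\ alternative with the same effect on the target.

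\begin{corollary}[The order $i^{-2}$ is critical]\label{cor}
Let Assumption~\ref{as:P} hold with one-sided non-compliance. Consider the conditional and joint counterfactual predictives
\[
G_{x,i},\qquad H_{0,i},\qquad p_i(z)\,p_{CP,i}\,G_{x,i},\qquad p_i(z)\,p_{NT,i}\,H_{0,i},\qquad x,z\in\{0,1\}.
\]
If each of these sequences $\mu_i$ satisfies $\|\E_i\mu_{i+1}-\mu_i\|_*=o(i^{-2})$ $P$-almost surely, then \eqref{eq:approx} holds, and Theorem~\ref{thm:lower} applies under its remaining assumptions. For finite outcomes, the Bayesian bootstrap of $(Y,X,Z)$ has all these errors $O(i^{-2})$, satisfies Assumptions~\ref{as:rate} and~\ref{as:gain}, and is efficient.
\end{corollary}

\subsection{A rule that attains the bound}

Let the outcome take finitely many values, and start from positive probability vectors $\theta_0$. When $\pi_i\notin\Pi_+$, put $\gamma_i=0$, leave $\theta_i$ unchanged and take each $F_{c,i}$ uniform. Otherwise let $P_i$ be the law of $O$ determined by $(\pi_i,\theta_i)$, and let $a_{f,i}$ and $R_i$ be $a_f$ and $R$ computed at $P_i$. Define vectors of signed measures of mass zero by
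\[
U_i^0(o)(f)=a_{f,i}(o),\qquad U_i^1(o)(f)=(R_ia_{f,i})(o).
\]
The first is the natural gradient in $\theta$ with $\pi$ held fixed, and the second is a correction of rank at most two. Let $\lambda_i$ be the smallest entry of $\theta_i$, let $M_i=1+\max_o(|U^0_i(o)|_\infty+|U^1_i(o)|_\infty)$, and let $\Gamma_i=\sum_{j<i}\gamma_j$. The update is
\begin{equation}\label{eq:rule}
\begin{gathered}
\theta_{i+1}=\theta_i+\gamma_i\{U_i^0(O_{i+1})+\iota_iU_i^1(O_{i+1})\},\\
\gamma_i=\min\Big\{\frac1{i+1},\frac{\lambda_i}{2M_i(i+1)^{3/4}}\Big\},\qquad \iota_i=1\{\lambda_i\ge e^{-\Gamma_i}\}.
\end{gathered}
\end{equation}
The cap on $\gamma_i$ preserves positivity, and the switch $\iota_i$ prevents the recursion from stalling at the boundary of the simplex.

\begin{theorem}[Attainment and calibration]\label{thm:upper}
The rule \eqref{eq:rule} is structural. For every dataset, its resampled sequence converges almost surely to a vector $\theta_\infty$ of probability distributions with mean $\theta_n$. If Assumption~\ref{as:P} holds and all entries of $\theta$ are positive, then Assumptions~\ref{as:rate} and~\ref{as:gain} hold, and for every $f$:
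\begin{enumerate}
\item[(a)] $\sqrt n\{\theta_n(f)-\theta^{n,h}(f)\}\Rightarrow\mathrm N(0,v_*)$ under $P_{n,h}$, for every bounded mean-zero $h$;
\item[(b)] the posterior law of $\sqrt n\{\theta_\infty(f)-\theta_n(f)\}$ converges weakly to $\mathrm N(0,v_*)$, $P$-almost surely.
\end{enumerate}
If the correction is omitted, so that $\iota_i\equiv0$, the same statements hold with variance $\|a\|^2+2\|\kappa a\|^2$ in (a) and $\|a\|^2$ in (b).
\end{theorem}

When $v_*>0$, equal-tailed credible intervals from \eqref{eq:rule} therefore have nominal asymptotic coverage. By \eqref{eq:43}, they are asymptotically at most $2/\sqrt3\approx1.155$ times as long as efficient intervals. The uncorrected natural gradient counts the first stage twice in its sampling variance and omits it from its posterior variance.

\subsection{Practical considerations}

\paragraph{Continuous outcomes.} Suppose the components of $\theta$ have full support, and $f$ is constant on each interval of a finite partition into non-degenerate intervals. This covers distribution functions at fixed points. Apply \eqref{eq:rule} to the bins of a refinement, spreading mass within bins by fixed densities. This is a structural rule, and it satisfies our assumptions with $\mathcal B$ the functions constant on bins. Its variance is $v_*$ with $s_x$ replaced by $\E[s_x\mid C,\text{bin}]$. Along nested partitions generating the Borel sets, these conditional expectations converge in $L^2(P)$, so the variance tends to $v_*$. The bound is thus also sharp, as an infimum, for these targets.

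\paragraph{Rules outside the bound.} Theorem~\ref{thm:lower} does not cover a full Bayesian analysis that revises $\theta$ on seeing the cell alone. Nor does it cover a scheme that fits the observed data in batch and uses a different recursion for resampling. For gains that remain random in the limit, we prove inefficiency in part (b) but do not claim the constant $v_*$.

\section{Examples}

With one-sided non-compliance, $\kappa^*\kappa$ has rank at most one, and its largest eigenvalue is
\[
\nu=\frac{p(Z=0)}{p(Z=1)}\,p_{CP}\,p_{NT}\int\Big(\frac{\dd(H_0-G_0)}{\dd F_{00}}\Big)^2\dd F_{00}.
\]

\paragraph{The worst case.} Take a binary outcome with $p(Z=1)=1/5$, $p_{CP}=1/2$, $G_0\{1\}=2/3$, $G_1\{1\}=1/2$ and $H_0\{1\}=\delta$. The target is $G_0\{1\}$. At $\delta=0$, the function $a$ is proportional to $s_0$, with $\|a\|^2=10/9$ and $\nu=2$. Hence $Ka=2a$, $\veff=10/3$ and $v_*=40/9$, so the ratio is $4/3$. Theorem~\ref{thm:upper} applies for small $\delta>0$, and the variances are continuous in $\delta$. Without the correction, the sampling and posterior variances tend to $50/9$ and $10/9$ as $\delta\downarrow0$. A nominal $95\%$ interval then has asymptotic coverage of about $62\%$.

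\paragraph{The vitamin A trial.} The counts of \citet{SZ}, as tabulated by \citet{SS}, give the plug-in value $\nu\approx0.002$. Since $v_*/\veff\le1+\nu$, the asymptotic cost of an exact martingale update is negligible in this application.

\section{Conclusion}

Updating the observable outcome laws separately from the design gives complier posteriors that can be signed. Updating the laws of the response types instead can give exact martingales and proper draws. Under our rate and gain assumptions, it raises the variance bound from $\veff$ to $v_*$, by at most one third. Two questions remain open: the best variance for bounded gains that stay random, and the corresponding bound for the control-function construction in Appendix~B of \citet{SS}, which also feeds a running first stage into a separate outcome update.

\appendix
\section{Proofs}\label{app}

We write $\mu g=\int g\,\dd\mu$, and $F_{c,i}b=\int b(c,y)F_{c,i}(\dd y)$ for a function of $(c,y)$. The filtration is $\mathcal F_i=\sigma(O_{1:i})$, and $D$ denotes a constant that may change from line to line.

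\subsection{Proof of Theorem~\ref{thm:signed}}

The cells form a P\'olya urn, so $\pi_i\to\pi_\infty$ almost surely, where $\pi_\infty$ is Dirichlet with positive parameters. In particular, $p_{CP,\infty}\ne0$ and $r_{x,\infty}\notin\{0,1\}$ almost surely.

\begin{proof}[Proof of (a)]
The law of the next cell depends only on earlier cells. Given the whole sequence of cells and the earlier outcomes, $Y_{i+1}$ therefore still has law $F_{C_{i+1},i}$. By modularity, $F_{c,i}g$ is a bounded martingale conditionally on all the cells, for each bounded $g$. On $\mathbb R$, almost sure convergence for each bounded continuous $g$ implies almost sure weak convergence to a random probability measure \citep{BPR}. So $G_{x,i}$ converges, and for bounded continuous $g$,
\[
\E[G_{x,\infty}g\mid C_{n+1:\infty}]=\frac{F_{xx,n}g-r_{x,\infty}F_{x\bar x,n}g}{1-r_{x,\infty}} .
\]
If $F_{xx,n}\ne F_{x\bar x,n}$, choose a continuous $g$ with $0\le g\le1$ and $F_{xx,n}g<F_{x\bar x,n}g$. The right side is negative when $F_{xx,n}g/F_{x\bar x,n}g<r_{x,\infty}<1$, an event of positive probability.
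\end{proof}

\begin{proof}[Proof of (b)]
At step $j$, the rule multiplies $p_{j-1}(y\mid c)$ by
\[
1-\alpha_j(c,C_j)+\alpha_j(c,C_j)\,c_\rho\big(P_{j-1}(y\mid c),v_j\big),\qquad
\alpha_j(c,c')=\frac{\alpha_jk(c,c')}{1-\alpha_j+\alpha_jk(c,c')},
\]
where $v_j\in(0,1)$, $c_\rho$ is the Gaussian copula density, and $k(c,c')=k_X(x,x')k_Z(z,z')$. Each of the $2\times2$ matrices $k_X,k_Z$ has entries $c_{\rho'}(\Phi(s),\Phi(t))$, with $\rho'$ its bandwidth and $s,t$ ranging over two distinct covariate codes. These entries have the form $g(s)g(t)\exp\{\rho'st/(1-\rho'^2)\}$ with $g>0$, so both determinants are positive.

For fixed $v$, we have $c_\rho(u,v)\to0$ as $u\to0$ or $1$ \citep[see also][]{RF}. Hence, as $|y|\to\infty$,
\[
\frac{p_N(y\mid c)}{p_0(y)}\to\Lambda_{c,N}=\Lambda_{c,n}\prod_{j=n+1}^N\{1-\alpha_j(c,C_j)\}.
\]
Here $\Lambda_{c,n}>0$, also when the initial fit is averaged over permutations. Since $-\log\{1-\alpha_j(c,c')\}=2k(c,c')/j+O(j^{-2})$, summation by parts gives
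\[
\frac{\log\Lambda_{c,N}}{\log N}\to-\omega_c,\qquad \omega=2k_X\pi_\infty k_Z,
\]
where $\omega$ and $\pi_\infty$ are matrices indexed by $(x,z)$. Now $\det\pi=p(Z=0)p(Z=1)p_{CP}$, so $\det\omega$ has the sign of $p_{CP,\infty}$.

The density of $G_{x,N}$ divided by $p_0$ has tail limit $(\Lambda_{xx,N}-r_{x,N}\Lambda_{x\bar x,N})/(1-r_{x,N})$. If $p_{CP,\infty}>0$, then $\omega_{xx}>\omega_{x\bar x}$ for some $x$. For this $x$ the numerator is eventually negative and the denominator positive. If $p_{CP,\infty}<0$, then $\omega_{xx}<\omega_{x\bar x}$ for some $x$, and both signs are reversed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Setup.} For $b=a_f\in\mathcal T$, write $e_ib=\theta_i(f)-\theta(f)$ and $\eta_i(c)b=\eta_i(c)(f)$. The definitions of $K_i$ and $\eta_i$ give
\begin{equation}\label{eq:exact}
(i+1)(e_{i+1}-e_i)b=K_ib(O_{i+1})-F_{C_{i+1},i}K_ib+\eta_i(C_{i+1})b .
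\end{equation}
Almost surely $\pi_i\in\Pi_+$ for all large $i$. Then, by \eqref{eq:mix} and \eqref{eq:a}, for $g\in\mathcal T$,
\begin{equation}\label{eq:drift}
\sum_c\pi_cF_{c,i}g=e_ig+\sum_x(r_{x,i}-r_x)\,\pi_{xx}\,(H_{x,i}-G_{x,i})\,g((x,x),\cdot).
\end{equation}
Fix $\tau\in(0,1)$ and let $m=\lfloor\tau n\rfloor$. Orders below are uniform over $m\le i\le2n$ and bounded subsets of $\mathcal T$. Doob's inequality gives $|\pi_i-\pi|=O_P(n^{-1/2})$, so $r_{x,i}-r_x=i^{-1}\sum_{j\le i}\dot r_x(C_j)+O_P(n^{-1})$. By Assumption~\ref{as:rate}, the last sum in \eqref{eq:drift} equals $-i^{-1}\sum_{j\le i}\kappa g(C_j)+O_P(n^{-1})$. Also $F_{c,i}g=o_P(1)$, and \eqref{eq:approx} gives $\sum_c\pi_c\eta_i(c)b=o_P(n^{-1/2})$.

In both parts of the theorem $\|K_i\|=O_P(1)$. Splitting the last two terms of \eqref{eq:exact} into their conditional mean under $P$ and a remainder gives
\begin{equation}\label{eq:step}
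(i+1)(e_{i+1}-e_i)b=K_ib(O_{i+1})-e_iK_ib+\frac1i\sum_{j\le i}\kappa K_ib(C_j)+d_{i+1}b+o_P(n^{-1/2}).
\end{equation}
Here $d_{i+1}b$ is a $P$-martingale difference, bounded by an $\mathcal F_i$-measurable $\delta_i$ with $\max_i\delta_i=o_P(1)$. Call such differences \emph{negligible}. Their sum is $o_P(\sqrt n)$: multiply by $1\{\delta_i\le\varepsilon\}$, apply Chebyshev's inequality, and let $\varepsilon\downarrow0$.

\begin{lemma}\label{lem}
Suppose Assumptions~\ref{as:P}--\ref{as:gain} and \eqref{eq:approx} hold. Define non-random functions by $b_n=a$, $w_i=L_ib_{i+1}/(i+1)$ and $b_i=b_{i+1}-w_i$ for $m\le i<n$. Then $w_i=O(1/n)$ in $\mathcal T$, and
\begin{equation}\label{eq:exp}
e_na=e_mb_m+\sum_{i=m}^{n-1}\Big\{w_i(O_{i+1})+\frac1i\sum_{j\le i}\kappa w_i(C_j)\Big\}+o_P(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The $b_i$ are bounded because $\sum_{i=m}^{n-1}\|L_i\|/(i+1)=O(1)$. Apply \eqref{eq:step} with $b=b_{i+1}$. Replacing $K_i$ by $L_i$ changes the first term on the right by a negligible difference, and the next two by $o_P(n^{-1/2})$. After division by $i+1$, the terms involving $e$ combine to $e_{i+1}b_{i+1}-e_ib_i$. Summing over $i$ gives \eqref{eq:exp}.
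\end{proof}

Let $R^+$ be the pseudo-inverse of $R$, and note that $\kappa$ vanishes on $\ker R$. For $0<t\le1$ put
\[
\psi_t=Kt^Ra+\kappa R^+K(I-t^R)a .
\]

\begin{lemma}\label{lem:int}
$\int_0^1\|\psi_t\|^2\dd t=v_*$ and $\int_0^1\psi_t\,\dd t=a+\kappa a$.
\end{lemma}

\begin{proof}
The two terms of $\psi_t$ are orthogonal and $\kappa^*\kappa=RK$, so it suffices to consider $Ra=\varrho a$. If $\varrho=0$, then $\psi_t=a$. Otherwise
\[
\int_0^1\|\psi_t\|^2\dd t=\|Ka\|^2\int_0^1\Big\{t^{2\varrho}+\frac{1+\varrho}{\varrho}(1-t^\varrho)^2\Big\}\dd t
=\|Ka\|^2\Big\{\frac1{1+2\varrho}+\frac{2\varrho}{1+2\varrho}\Big\}.
\]
The second claim follows from $\int_0^1t^\varrho\dd t=1/(1+\varrho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{Step 1: a drifting population.} For $t\in[0,1]$ define
\[
\beta(t)=K(t\vee\tau)^Ra,\qquad \chi(t)=\kappa R^+\{K-(t\vee\tau)^R\}a .
\]
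Both are bounded and Lipschitz in $t$ in the supremum norm. Checking separately on the kernel and the range of $R$ gives
\begin{equation}\label{eq:blind}
\beta(t)+\kappa^*\chi(t)=K^2a\qquad\text{for all }t.
\end{equation}
Put $h^0=\beta(0)+\chi(0)$ and
\[
h_j=\beta\big(\tfrac{j-1}n\big)+j\chi\big(\tfrac jn\big)-(j-1)\chi\big(\tfrac{j-1}n\big),\qquad 1\le j\le n.
\]
These functions have mean zero and are uniformly bounded, and $h_j=h^0$ for $j\le m$. For $t>\tau$ we have $\beta(t)+\{t\chi(t)\}'=\psi_t$. Hence
\[
\frac1n\sum_j\|h_j\|^2\to J_\tau=\tau\|h^0\|^2+\int_\tau^1\|\psi_t\|^2\dd t .
\]
As $\tau\downarrow0$, the norm $\|h^0\|$ stays bounded, so $J_\tau\to v_*$ by Lemma~\ref{lem:int}. For fixed $u$ let
\[
\mathbb P_u=P_{n,uh^0}^{\otimes n},\qquad \mathbb Q_u=\bigotimes_{j=1}^nP_{n,uh_j}.
\]
Their likelihood ratios with respect to $P^{\otimes n}$ are bounded in $L^2$, so \eqref{eq:exp} holds under both. By \eqref{eq:deriv} and \eqref{eq:blind},
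\begin{equation}\label{eq:shift}
\sqrt n\{\theta^{n,uh^0}(f)-\theta(f)\}\to u\ip a{K^2a}=uv_* .
\end{equation}

\emph{Step 2: the rule does not detect the drift.} Under $\mathbb Q_u$ the cell parts of the $h_j$ telescope. The $i$th summand in \eqref{eq:exp} therefore has mean
\[
un^{-1/2}\ip{w_i}{\beta(i/n)+\kappa^*\chi(i/n)}=un^{-1/2}\ip{w_i}{K^2a}.
\]
By \eqref{eq:blind} at $t=0$, it has the same mean under $\mathbb P_u$. Collecting terms by observation, write
\[
T_n:=\sqrt n\,e_na=\xi_n(O_{1:m})+W_n+o_P(1),\qquad W_n=n^{-1/2}\sum_{j>m}g_{n,j}(O_j),
\]
with non-random, uniformly bounded $g_{n,j}$. The block $O_{1:m}$ has the same law under $\mathbb P_u$ and $\mathbb Q_u$ and is independent of $W_n$. It follows that $W_n$ has the same mean under the two laws. Its two variances differ by $O(n^{-1/2})$.

Let $\varphi$ be smooth with compact support. Replacing the summands of $W_n$ by Gaussians with the same means and variances changes $\E\varphi(s+W_n)$ by $O(n^{-1/2})$, uniformly in $s$. Conditioning on $O_{1:m}$, we conclude that
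\begin{equation}\label{eq:merge}
\E_{\mathbb P_u}\varphi(T_n)-\E_{\mathbb Q_u}\varphi(T_n)\to0 .
\end{equation}

\emph{Step 3: testing.} Take $q'>q$ and $u_k=2kq'/v_*$ for $k=0,\dots,M$. Let $S=\{u_kh^0:0\le k\le M\}$. Choose smooth $\varphi_k$ with values in $[0,1]$, supported in $(2kq'-q',2kq'+q')$, and equal to one on a neighbourhood of $[2kq'-q,2kq'+q]$. The supports are disjoint. By \eqref{eq:shift} and \eqref{eq:merge}, the $M+1$ probabilities in the theorem sum to at most
\[
\sum_k\E_{\mathbb Q_{u_k}}\varphi_k(T_n)+o(1)\le\E_P\max_k\frac{\dd\mathbb Q_{u_k}}{\dd P^{\otimes n}}+o(1).
\]
The likelihood ratios are uniformly integrable. By Taylor expansion and the central limit theorem, they converge jointly in law to $\exp(u_k\sqrt{J_\tau}\,W-u_k^2J_\tau/2)$ with $W\sim\mathrm N(0,1)$. The right side thus tends to
\[
\int\max_k\Phi'(s-u_k\sqrt{J_\tau})\,\dd s=1+M\{2\Phi(q'\sqrt{J_\tau}/v_*)-1\}.
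\]
Divide by $M+1$, and choose $M$ large and $\tau$ and $q'-q$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Efficiency would mean that $\Delta_n=ne_na-\sum_{j\le n}(a+\kappa a)(O_j)$ is $o_P(\sqrt n)$. By \eqref{eq:step}, for $n\le i\le2n$,
\[
\Delta_{i+1}-\Delta_i=\zeta_{i+1}+d_{i+1}a+\epsilon_i,\qquad \zeta_{i+1}=(K_ia-a)(O_{i+1})-\kappa a(C_{i+1}),
\]
where $\sqrt n\max_i|\epsilon_i|$ is tight. In $\zeta_{i+1}$, replace $K_i$ by $I$ whenever $\|K_i\|>\bar K$. With probability tending to one this changes nothing. The $\zeta_{i+1}$ are then bounded martingale differences. Their conditional variances are at least $\|\kappa a\|^2$, because $K_ia-a\in\mathcal H$ is orthogonal to $\kappa a$.

Sum over the first $l=\lfloor\delta n\rfloor$ steps, with $0<\delta<1$. The sum of the $\zeta_{i+1}$ has second moment at least $l\|\kappa a\|^2$ and, by Burkholder's inequality, fourth moment at most $Dl^2$. By the Paley--Zygmund inequality, its modulus exceeds $\|\kappa a\|\sqrt l/2$ with probability bounded below independently of $\delta$. The other terms total at most $\delta n\max_i|\epsilon_i|+o_P(\sqrt n)$. For small fixed $\delta$, it follows that $\Delta_{n+l}-\Delta_n$ is not $o_P(\sqrt n)$.
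\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $\mu_i$ be a component of $\theta_i$ with response type $T\in\{CP,NT\}$. Let $\eta_i(c)$ now denote the corresponding component, and put $\bar\eta_i=\sum_c\pi_{c,i}\eta_i(c)$. The assumption on $\mu_i$ gives $\|\bar\eta_i\|_*=o(1/i)$, which implies the second part of \eqref{eq:approx}.

The sequence $m^z_i=p_i(z)p_{T,i}$ satisfies $\E_im^z_{i+1}=m^z_i$, because $p_i(z)$ is a martingale driven by the instrument and the increment of $p_{T,i}$ has mean zero given $Z_{i+1}$. Therefore
\[
(i+1)^2\{\E_i[m^z_{i+1}\mu_{i+1}]-m^z_i\mu_i\}=(i+1)m^z_i\bar\eta_i+\sum_c\pi_{c,i}\,\dot m^z_i(c)\,\eta_i(c),
\]
where $\dot m_i^z(c)$ is the value of $(i+1)(m^z_{i+1}-m^z_i)$ when $C_{i+1}=c$. The last sum thus tends to zero for $z=0,1$. The functions $\dot m_i^z$ converge to the influence functions $\dot m^z$ of $m^z$. Since $(m^0,m^1)$ are smooth coordinates on the open simplex of the three cells, the functions $1,\dot m^0,\dot m^1$ are linearly independent. Inverting the three linear relations gives $\|\eta_i(c)\|_*\to0$.

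For the Bayesian bootstrap with finite outcomes, each listed predictive is a smooth function of the empirical distribution near $P$. The empirical distribution has predictive increments of mean zero and size $O(1/i)$. Taylor expansion gives errors $O(i^{-2})$, convergent gains and efficiency. Doob's inequality gives Assumption~\ref{as:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the theorem of \citet{RS} in the following form. If non-negative adapted sequences satisfy $\E[V_{i+1}\mid\mathcal F_i]\le V_i-x_i+y_i$, then almost surely on $\{\sum y_i<\infty\}$, the sequence $V_i$ has a finite limit and $\sum x_i<\infty$.

\begin{proof}
Both $U_i^0$ and $U^1_i$ have mean zero in each cell under $P_i$, so the rule is structural. A step changes each entry by at most $\lambda_i(i+1)^{-3/4}/2$ and preserves total masses. Under resampling, $\theta_i$ is thus a martingale of positive probability vectors, which proves the claims about $\theta_\infty$.

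Now let the data be drawn from $P$. Almost surely $|\pi_i-\pi|\le i^{-1/3}$ for all large $i$. The inequalities in Steps 1 and 2 are for such $i$, and the finitely many other steps are absorbed into $y_i$. From $R=\kappa^*\kappa K^{-1}$ and the bound on $s_x$, we get $|R_ib|_\infty\le D|b|_\infty$ and $M_i\le D$, uniformly in $\theta_i$. We also use $\gamma_i/\lambda_i\le i^{-3/4}$ and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$.

\emph{Step 1: $\Gamma_i\to\infty$.} Let $B_i=\sum\theta\log(\theta/\theta_i)\ge0$, summed over all entries. We have
\[
\E_P[U_i^0(O_{i+1})\mid\mathcal F_i]=A(\pi_i)^{-1}\Big(\frac{\pi_c}{\pi_{c,i}}(F_c-F_{c,i})\Big)_c=\theta-\theta_i+O(i^{-1/3}).
\]
Since $\sum\theta(\theta-\theta_i)/\theta_i\ge0$ and $\iota_i/\lambda_i\le e^{\Gamma_i}$,
\[
\E_P[B_{i+1}\mid\mathcal F_i]\le B_i+D\gamma_ie^{\Gamma_i}+Di^{-13/12}.
\]
On $\{\Gamma_\infty<\infty\}$ the sequence $B_i$ is therefore bounded. Then $\inf_i\lambda_i>0$, so $\gamma_i=1/(i+1)$ eventually, a contradiction.

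\emph{Step 2: consistency.} Let $\tilde F_i=A(\pi)\theta_i$ and $V_i=\sum_c\pi_c\mathrm{KL}(F_c\,\|\,\tilde F_{c,i})$. Let $\bar U_i$ be the conditional mean of $U_i^0+\iota_iU_i^1$ under $P$. Then
\[
\E_P[V_{i+1}\mid\mathcal F_i]\le V_i-\gamma_i\sum_{c,y}\pi_c\frac{F_c(y)}{\tilde F_{c,i}(y)}(A(\pi)\bar U_i)_c(y)+Di^{-3/2}.
\]
We have $F_{c,i}(y)\ge\lambda_i$. Also $\tilde F_{c,i}/F_{c,i}=1+O(i^{-1/3})$, because the non-zero mixture weights in \eqref{eq:mix} stay away from zero. Replacing $\pi$ by $\pi_i$ throughout the sum, including in $\tilde F_i$, therefore changes it by $O(i^{-1/3}/\lambda_i)$.

Put $\ell_i(c,y)=F_c(y)/F_{c,i}(y)-1$, which is centred within cells under $P_i$. By \eqref{eq:a} at $P_i$, the new sum is $\bar U_i(f)$ for an $f$ with $a_{f,i}=\ell_i$. It equals
\[
\int(I+\iota_iR_i)\ell_i\,\dd P=\ip{\ell_i}{(I+\iota_iR_i)\ell_i}_{P_i}+O(i^{-1/3}/\lambda_i)\ge V_i-Di^{-1/3}/\lambda_i .
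\]
The inequality holds because $R_i$ is positive semidefinite and the $\chi^2$ divergence dominates the Kullback--Leibler divergence. Thus $\E_P[V_{i+1}\mid\mathcal F_i]\le(1-\gamma_i)V_i+Di^{-13/12}$, and Step 1 gives $V_i\to0$. So $\theta_i\to\theta$ almost surely, and eventually $\gamma_i=1/(i+1)$ and $\iota_i=1$. By continuity, Assumption~\ref{as:gain} holds with $L_i=K$.

\emph{Step 3: the rate.} Identify $e_i$ with an element of the finite-dimensional space $\mathcal H$. Let $\sigma$ be the first $i\ge i_0$ at which $\gamma_i\ne1/(i+1)$, or $\iota_i=0$, or $(\pi_i,\theta_i)$ lies outside a small fixed neighbourhood of $(\pi,\theta)$. Then $P(\sigma=\infty)\to1$ as $i_0\to\infty$. Since $K\succeq I$, we can choose the neighbourhood so that $\ip b{K_ib}\ge\frac78\|b\|^2$ for $i_0\le i<\sigma$.

For these $i$, \eqref{eq:exact} and \eqref{eq:drift} show that $(i+1)(e_{i+1}-e_i)$ is bounded, with conditional mean $-K_i^*e_i+O(|\pi_i-\pi|)$. As $\E|\pi_i-\pi|^2=O(1/i)$, the quantities $z_i=\E[\|e_i\|^2;\sigma>i]$ satisfy
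\[
z_{i+1}\le\Big(1-\frac3{2(i+1)}\Big)z_i+\frac D{i^2}.
\]
Hence $z_i=O(1/i)$. Summing the conditional means from $n$ to $2n$, and applying Doob's inequality to the stopped martingale part, gives Assumption~\ref{as:rate}.

\emph{Step 4: the sampling distribution.} Apply Lemma~\ref{lem} with $L_i=K$. Uniformly in $i$, we have $b_i=(i/n)^Ka+o(1)$ and $nw_i=K(i/n)^Ra+o(1)$. The initial term satisfies
\[
\sqrt n\,|e_mb_m|\le\{\sqrt\tau\,\|a\|+o(1)\}\sqrt m\,\|e_m\| .
\]
In the sum in \eqref{eq:exp}, observation $j=tn$ enters through the function $n^{-1}\{\psi_t+o(1)\}$ when $t>\tau$. When $t\le\tau$, it enters through $n^{-1}\{\kappa R^+K(I-\tau^R)a+o(1)\}$, where the leading term in braces is bounded uniformly in $\tau$.

Apply the central limit theorem, let $\tau\downarrow0$, and use Lemma~\ref{lem:int}. The pair $(\sqrt n\,e_na,\ n^{-1/2}\sum_jh(O_j))$ is asymptotically centred Gaussian, with first variance $v_*$ and covariance $\ip{a+\kappa a}h$. Le Cam's third lemma \citep[Example~6.7]{vdV} and \eqref{eq:deriv} give (a).

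\emph{Step 5: the posterior.} Fix a data sequence along which $(\pi_n,\theta_n)\to(\pi,\theta)$ and $\Gamma_n\to\infty$, and resample from a large $n$. Until the martingale $(\pi_i,\theta_i)$ leaves a small fixed neighbourhood of $(\pi,\theta)$, we have $\gamma_i=1/(i+1)$ and $\iota_i=1$, and its increments are at most $D/i$. Doob's inequality for the stopped process shows that $\sup_{i\ge n}|(\pi_i,\theta_i)-(\pi,\theta)|\to0$ in posterior probability.

The increments of the stopped martingale $\sqrt n\,\theta_i(f)$ are uniformly $O(n^{-1/2})$. With probability tending to one, their conditional variances sum to
\[
n\sum_{i\ge n}\frac{\|(I+R_i)a_{f,i}\|_{P_i}^2}{(i+1)^2},
\]
which converges in probability to $\|Ka\|^2$. The steps beyond $n^2$ contribute variance $O(1/n)$. The martingale central limit theorem \citep[Corollary~3.1]{HH} now gives (b).

Finally, if $\iota_i\equiv0$, the same argument applies with limiting gain $I$ and without the conditions on $\iota_i$. In Step 4 we then have $nw_i\to a$, and $\psi_t$ is replaced by $a+\log(1/t)\,\kappa a$. Its integral is $a+\kappa a$, and its integrated squared norm is $\|a\|^2+2\|\kappa a\|^2$. The observations with $t\le\tau$ contribute variance $\tau\log^2(\tau)\,\|\kappa a\|^2$, which vanishes as $\tau\downarrow0$. The limit in Step 5 is $\|a\|^2$.
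\end{proof}

\end{document}
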